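# The limits of tighter bank regulation: a survival ceiling for subcritical investment caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion model of Bayraktar, Chevalier, Ly Vath and Wang, a value-maximizing bank operates under Basel III constraints, and simulations point to a tighter solvency ratio as the efficient way to avoid distress. We prove a limit to this approach. Call an investment cap *subcritical* if the return it allows on an additional unit of equity falls short of the cost of equity by at least $\varepsilon>0$. This covers every solvency ratio above an explicit threshold, and every stand-alone liquidity rule that meets the model's well-posedness assumption. Under any subcritical cap that permits hedging of deposit risk, the mean time to distress is at most $m=(q-1)/\varepsilon$. The probability of avoiding distress until $T>3m/2$ is at most $e^{-T/m}$, whatever the initial capital. Here $q$ is the unit cost of new equity plus a term of order $\sqrt\kappa$, where $\kappa$ is the dilution cost, and $q$ does not depend on the cap. When the bank has a positive drift at the distress boundary without risky assets, both bounds are attained in a joint limit of small volatility and small $\kappa$. At the model's baseline parameters, raising the solvency ratio from 20% to 30% provably lowers five-year survival from above 96% to below 2.1%.

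**Keywords:** bank capital, Basel III, optimal dividends, survival probability, lower bounds, risk compensation.

## 1 Introduction

A regulator who restricts a bank's investments leaves the size of its capital buffer to the shareholders. They have two reasons to retain a unit of equity: it may permit more investment, and it may spare them a costly issue later. A stricter ratio weakens the first reason. Once that reason no longer covers the cost of equity, the bank pays out capital until distress is near enough for the second reason to make up the difference.

In this paper, we turn this observation into a lower bound on the probability of distress. We work in the model of Bayraktar, Chevalier, Ly Vath and Wang [3]. A bank chooses its risky position, dividends and equity issues subject to a solvency ratio $a_1$ and a liquidity rule with runoff rate $a_2$ and haircut $a_3$. It must recapitalize or liquidate when its asset-to-deposit ratio reaches a distress threshold. In the simulations of [3], five-year survival rises from 19% to 93% as $a_1$ goes from 4.5% to 12%, while the liquidity parameters contribute little. Those conclusions are stated for the parameter ranges examined. We ask how far they can be extended.

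The possibility that capital requirements raise risk is well known. It arises through portfolio substitution in [9] and through the incentive to gamble for future equity in [4]. Milne and Whalley [11] argue that a bank adjusts its voluntary buffer so that the level of the requirement has no lasting effect on risk taking. This is a form of risk compensation in the sense of Peltzman [13]. Glover, Johnson, Evatt and Cheng [6] find a capital requirement that minimizes the probability of closure in a related model. Avanzi, Wong and Zhu [1] compute expected survival times under several liquidation and payout regimes. Our aim is a single bound that holds over a whole class of rules.

Mathematically, the closest results concern an uncontrolled Brownian or Lévy surplus with proportional injection costs [10, 2, 12]. There the optimal dividend barrier makes the expected discount factor at the first injection equal to the reciprocal of the unit injection cost. This identity already shows that volatility can drop out of the time to distress. The underlying method of differentiating the value function is classical [7, 5], as is the role of a drift whose slope is below the discount rate [15]. In our setting the bank also controls its volatility, the constraint depends on its capital, issuance has a fixed component, and value and survival are computed under different measures. We make three contributions.

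First, we prove a ceiling on survival (Theorem 3.1). Let $\mu$ and $r$ be the risky and riskless returns, $\rho$ the cost of equity, and $\kappa'$ the proportional issuance cost. Suppose the cap permits hedging and allows at most $\Lambda$ more units of risky assets per additional unit of equity, where $\Lambda<(\rho-r)/(\mu-r)$. Up to a correction that vanishes with the dilution cost, the mean time to distress is at most
$$m_0=\frac{\kappa'}{1-\kappa'}\cdot\frac1{\rho-r-(\mu-r)\Lambda},\tag{1}$$
and survival to $T>3m_0/2$ has probability at most $e^{-T/m_0}$. Formula (1) involves neither the volatilities, the level of the cap, nor the initial capital.

Second, we show that (1) cannot be improved (Theorem 3.2). Let the volatilities tend to zero, with the dilution cost vanishing faster than the variances. If the cap has slope $\Lambda$ at the threshold and the riskless drift there is positive, the time to distress converges to an exponential variable of mean $m_0$.

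Third, we apply the ceiling to regulatory design. At the baseline of [3], a solvency ratio of 20% gives five-year survival above 96%, and a ratio of 30% gives less than 2.1% (Proposition 4.1). For lower solvency ratios, the ceiling still limits the time spent above the point where the liquidity rule takes over (Proposition 4.2). With no dilution cost, a weaker ceiling holds for rules that depend on time and market history (Proposition 4.3).

As in [3], survival means avoiding the distress threshold, so a bank that recapitalizes there counts as not surviving. Our results concern one bank and rules that restrict investment. They do not cover payout restrictions and are not a welfare analysis.

Section 2 recalls the model. Section 3 states the ceiling and its sharpness, and Section 4 gives the applications. All proofs are in Section 5.

## 2 Balance-sheet dynamics, investment caps, and the regulator's problem

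We use the one-dimensional formulation of [3, Proposition 2.1], whose derivation does not depend on the form of the cap. Deposits $L$ and the risky asset are geometric Brownian motions. They have drifts $\mu_L=\gamma+r_L$ and $\mu$, volatilities $\sigma_L,\sigma>0$, and driving noises $W,B$ with correlation $c\in(-1,1)$. Here $r_L$ is the deposit rate. We assume
$$\theta:=\mu-r>0,\qquad \rho>r,\qquad \rho_L:=\rho-\mu_L>0 .$$

The state $Y\ge\underline y>1$ is the asset-to-deposit ratio. If $\pi$ is the fraction of assets at risk, then $u=\pi Y$ is the risky position per unit of deposits. Set
$$b(y,u)=\gamma+(r-\mu_L)y+\theta u,\qquad u_0(y)=\frac{c\sigma_L}{\sigma}(y-1),$$
$$\Sigma(y,u)=\sigma^2\big(u-u_0(y)\big)^2+(1-c^2)\sigma_L^2(y-1)^2 .$$
The position $u_0$ is the best hedge of deposit risk, and $\Sigma\ge\underline\Sigma:=(1-c^2)\sigma_L^2(\underline y-1)^2>0$.

Shareholder value is computed under the deposit-weighted measure $\mathbb P^*$, which is equivalent to the physical measure $\mathbb P$ on finite horizons. Between issues,
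$$dY_t=b(Y_t,u_t)\,dt+\sigma u_t\,dB^*_t-\sigma_L(Y_t-1)\,dW^*_t-dZ_t,$$
where $Z$ denotes cumulative dividends and $B^*,W^*$ are $\mathbb P^*$-Brownian motions with correlation $c$. Under $\mathbb P$ the drift has the additional term $\sigma_L^2(y-1)-c\sigma\sigma_Lu=\frac12\Sigma_y$. The generators under $\mathbb P^*$ and $\mathbb P$ are therefore
$$\mathcal L^u\varphi=\tfrac12\Sigma\varphi''+b\varphi',\qquad \mathcal G^u\varphi=\tfrac12\Sigma\varphi''+\big(b+\tfrac12\Sigma_y\big)\varphi'.\tag{2}$$

Let $\kappa,\kappa'\in(0,1)$ be the dilution and proportional issuance costs, and put
$$p=\frac1{1-\kappa'},\qquad K=\kappa(p-1)(\underline y-1).$$
The bank may issue equity at any state. Moving from $y$ to $z>y$ costs $p(z-y)+\kappa(p-1)(y-1)$. At $\underline y$ the bank must either issue or liquidate, and liquidation pays $\underline y-1$.

The value $v(y)$ is the supremum of the $\mathbb P^*$-expected dividends and liquidation proceeds, net of issuance payments and discounted at rate $\rho_L$. As in [3], issuance times do not accumulate and the discounted cash flows are integrable. Simultaneous actions are executed in succession.

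A *cap* is a Lipschitz function $\overline u:[\underline y,\infty)\to[0,\infty)$, and the bank must keep $0\le u_t\le\overline u(Y_t)$. The Basel cap of [3] is
$$\overline u(y)=\min\Big(\frac{y-1}{a_1},\ \frac{y-a_2}{a_3}\Big),\qquad a_1,a_2,a_3\in(0,1).\tag{3}$$
The leverage restriction $\pi\le1$ adds the term $y$ to this minimum.

Let $\tau_z$ be the first time at which the state, before or after an action, is at most $z$, and write $\tau=\tau_{\underline y}$. The regulator wants a cap with a large value $v(y_0)$ and a large survival probability $\mathbb P_{y_0}(\tau>T)$, the latter evaluated under the bank's optimal response.

## 3 Characterization of the time to distress

### 3.1 Analytical properties of the value function

Define the largest permitted drift and the corresponding profit net of the cost of equity by
$$\overline b(y)=b(y,\overline u(y)),\qquad f(y)=\overline b(y)-\rho_L(y-1).$$
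Then $f'=r+\theta\overline u'-\rho$. The quantity $r+\theta\overline u'$ is the return that the cap allows on an additional unit of equity.

**Assumption 3.1.**

(a) The cap is *subcritical*: $\overline u'\le\Lambda$ a.e. for some $\Lambda\ge0$ with $\varepsilon:=\rho-r-\theta\Lambda>0$.

(b) The cap *permits hedging*: $\overline u\ge u_0$.

(c) The bank is viable: $f(\underline y)>0$.

The cap need not be concave or monotone. To interpret (a), set
$$a^*=\frac{\mu-r}{\rho-r}.$$
The Basel cap satisfies (a) with $\Lambda=1/a_1$ whenever $a_1>a^*$, with or without the leverage restriction. The well-posedness assumption of [3] is $\max(a_1,a_3)>a^*$. For a liquidity rule used alone it reads $a_3>a^*$, which is exactly (a).

All these caps satisfy (b) if $c\sigma_L\le\sigma$. Condition (c) only removes a trivial case: if (a) holds and (c) fails, then $\tau=0$ under every optimal strategy (see Section 5).

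We need a classical solution and uniqueness of the optimal path for general caps. We construct these directly and do not use the concavity or threshold theorems of [3].

**Proposition 3.1 (Optimal response).** *Suppose that $f(\underline y)>0$ and that, for some $y_1\ge\underline y$, the function $f$ is constant on $[\underline y,y_1]$ and decreases strictly to $-\infty$ on $[y_1,\infty)$. Then $v$ is concave and $C^2$, and there is $y^*>y_1$ with the following properties.*

*(i) On $[\underline y,y^*]$, $v''$ is Lipschitz and $\rho_Lv=\max_{0\le u\le\overline u}\mathcal L^uv$. The maximizer $u^*$ is unique and Lipschitz. Moreover, $v''<0$ on $[\underline y,y^*)$, $v'=1$ on $[y^*,\infty)$, and $\rho_Lv(y^*)=\overline b(y^*)$.*

*(ii) We have $\int_{\underline y}^\infty(v'-p)^+dy\le K$, with equality if $v(\underline y)>\underline y-1$.*

*(iii) An optimal strategy exists. Before $\tau$, every optimal strategy invests $u^*(Y)$, issues no equity, and pays dividends by reflection at $y^*$, after distributing any initial excess.*

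Under Assumption 3.1 the proposition applies with $y_1=\underline y$. The next result bounds the marginal value of capital.

**Proposition 3.2 (Marginal value of capital).** *Let Assumption 3.1 hold.*

*(i) For $z>\underline y$, we have $v'(z)\le p+K/(z-\underline y)$.*

*(ii) Let $q>p$, $n_q=(q-p)^2/(2K)$ and $b_0=b(\underline y,u_0(\underline y))$. Then $v'(\underline y)<q$ whenever*
$$\rho_Lv(\underline y)+\tfrac12\underline\Sigma\,n_q>b_0^+q+\frac{\theta^2q^2}{2\sigma^2n_q}.\tag{4}$$

*(iii) We have $v'(\underline y)\le p+C\sqrt\kappa$. The constant $C$ depends on the volatilities and other parameters, but not on $\kappa$, $\Lambda$ or the cap.*

### 3.2 The survival ceiling and its sharpness

Recall from (1) that $m_0=(p-1)/\varepsilon$.

**Theorem 3.1 (Survival ceiling).** *Let Assumption 3.1 hold. Let $z\ge\underline y$ and $q>1$ satisfy $v'(z)\le q$, and set $m=(q-1)/\varepsilon$. For every initial state and every optimal strategy,*
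$$\mathbb E[\tau_z]\le m,\qquad \mathbb P(\tau_z>T)\le e^{-T/m}\quad\text{for all }T>\tfrac32m.\tag{5}$$
*In particular, (5) holds with*
$$m=\Big(1+\kappa\,\frac{\underline y-1}{z-\underline y}\Big)m_0\quad\text{if }z>\underline y,\qquad\qquad m=m_0+\frac{C\sqrt\kappa}{\varepsilon}\quad\text{if }z=\underline y .$$

The first choice of $m$ contains no volatility at all. For example, if $\kappa=0.01$, the equity-to-deposit ratio falls to $1.01$ times its trigger value in mean time at most $2m_0$.

Economically, a retained unit of equity loses at least $\varepsilon$ per year. Shareholders accept this only if its marginal value is expected to grow at that rate. The marginal value is never below $1$ and stays below $q$ until $\tau_z$, so the growth cannot last long.

**Theorem 3.2 (Sharpness).** *Let Assumption 3.1 hold. Suppose that $\overline u$ is affine with slope $\Lambda$ near $\underline y$ and that $b(\underline y,0)>0$. Replace $(\sigma,\sigma_L,\kappa)$ by $(\nu\sigma,\nu\sigma_L,\kappa_\nu)$, where $0<\kappa_\nu=o(\nu^2)$. As $\nu\downarrow0$, we have $v'(\underline y)\to p$ and, under optimal strategies,*
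$$\mathbb P_{y_0}(\tau>T)\longrightarrow e^{-T/m_0}\qquad\text{for all }y_0>\underline y\text{ and }T>0 .$$

Both inequalities in (5), with $z=\underline y$ and $q=v'(\underline y)$, thus become equalities in the limit. The bank answers vanishing risk with a vanishing buffer, and distress keeps arriving at rate $1/m_0$.

**Remark 3.1.** If $a_1>a^*$ and solvency is the strictly tighter constraint at $\underline y$, the limiting survival probability is
$$\exp\Big\{-\frac{1-\kappa'}{\kappa'}\Big(\rho-r-\frac{\mu-r}{a_1}\Big)T\Big\}.$$
This is strictly decreasing in $a_1$.

## 4 Limits on safety-profitability frontiers under regulation

### 4.1 The baseline parameters

The baseline of [3, Section 4.1] is
$$r=0.02,\quad\mu=0.04,\quad\mu_L=0.03,\quad\rho=0.12,\quad\gamma=0.02,\quad\sigma=0.08,\quad\sigma_L=0.03,$$
$$c=0.2,\quad\kappa=0.01,\quad\kappa'=0.02,\quad\underline y=1.02,\quad y_0=1.2 .$$
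Hence $a^*=0.2$. The following bounds hold at exactly these values and involve no limit or simulation.

**Proposition 4.1 (Tightening can reverse the gain in safety).** *Take the baseline parameters and any optimal strategy. In (i) and (ii), let $a_2\le0.2$ and $0.2<a_3\le0.55$, with or without the restriction $\pi\le1$.*

*(i) If $a_1=0.2$, then $\mathbb P(\tau>5)>0.96$.*

*(ii) If $a_1=0.3$, then $\mathbb P(\tau>5)<0.021$ and $\mathbb E[\tau]\le1.29$. The same bounds hold for a stand-alone liquidity rule with $a_3=0.3$ and any $a_2\in(0,1)$.*

*(iii) Any cap that satisfies Assumption 3.1 with $\Lambda\le4.5$ and has $v(1.2)\ge0.38$ gives $\mathbb P(\tau>5)\le e^{-5\varepsilon/0.027}$. This is below $0.16$ for $\Lambda=4.5$ and below $0.025$ for $\Lambda=4$.*

A smaller cap cannot increase $v$, so the 30% rule is Pareto dominated by the 20% rule.

Part (iii) limits what can be gained by leaving the Basel family. Every frontier point reported in [3, Tables 2 and 3] has value above $0.38$. Consider any cap that permits hedging, preserves this value, and achieves even 16% survival. Somewhere, it must cut the permitted risky position by more than $4.5$ units per unit of equity lost. In this sense a cap that provides safety has to be procyclical.

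### 4.2 The liquidity region of a general Basel rule

The solvency ratios studied numerically in [3] lie below $a^*$, so their caps are not subcritical near $\underline y$. They are subcritical above the switching point $\widehat y=(a_3-a_1a_2)/(a_3-a_1)$.

**Proposition 4.2 (Return to the switching point).** *Consider the cap (3) with $a_1<a_3$, $a_3>a^*$, $\widehat y>\underline y$ and $c\sigma_L\le\sigma$. For every $z>\widehat y$, every optimal strategy satisfies (5) with*
$$m=\Big(1+\kappa\,\frac{\widehat y-1}{z-\widehat y}\Big)\frac{p-1}{\rho-r-\theta/a_3}.$$

For the baseline rule $(a_1,a_2,a_3)=(0.045,0.05,0.30)$, we have $\widehat y\approx1.168$. From any initial capital, the bank is at or below $1.17$ within $1.05$ years on average. Capital held in the liquidity region therefore buys little time. This is consistent with the small effect of $a_2$ and $a_3$ on survival observed in [3].

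### 4.3 Rules that vary with time and market conditions

Countercyclical buffers and phase-in schedules are not functions of $Y$ alone. We treat them in the proportional-cost benchmark $\kappa=0$, with issuance as a singular control as in [10]. In currency units, equity follows
$$dF_t=\big(rF_t+(r-r_L)L_t+\theta A_t\big)dt+\sigma A_t\,dB_t-d\widehat Z_t+d\widehat I_t .$$
Here $A$ is the risky position. Dividends $\widehat Z$ and injections $\widehat I$ are adapted, càdlàg and nondecreasing.

The cushion $\Gamma=F-(\underline y-1)L$ must remain nonnegative, and liquidation is possible when it is zero. Shareholders maximize the $\mathbb P$-expectation of $\int e^{-\rho t}(d\widehat Z-p\,d\widehat I)$ plus the discounted equity at liquidation, over strategies with integrable cash flows. Distress occurs at $\tau=\inf\{t:\Gamma_t\wedge\Gamma_{t-}=0\}$.

A rule now requires $0\le A_t\le\overline A_t(F_t)$. The random function $\overline A_t(\cdot)\ge0$ is progressively measurable and is not affected by the bank's actions.

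**Proposition 4.3 (Time-varying rules).** *Let $\kappa=0$. Suppose that $\overline A_t(x)-\overline A_t(x')\le\Lambda(x-x')$ for all $x\ge x'$, where $\Lambda\ge0$ and $\varepsilon=\rho-r-\theta\Lambda>0$. Then every optimal strategy satisfies, for all $T\ge0$,*
$$\mathbb P(\tau>T)\le\exp\Big\{1-\Big[\Big(\frac1{\sqrt{m_0}}-\frac{\Lambda\sigma}{\sqrt2}\Big)^+\Big]^2\,T\Big\}.$$

With $\Lambda=1/0.3$ and the other parameters at baseline, the five-year bound is below $0.008$. Propositions 4.2 and 4.3 apply to any optimal strategy. We do not address existence in those two settings.

## 5 Appendix

### Proof of Proposition 3.1

Write $R=\underline y-1$ for the liquidation payoff. We use only that $0\le\rho_LR<\overline b(\underline y)$, so the proof also covers other payoffs with this property.

*Step 1: a family of concave solutions.* Since $\Sigma\ge\underline\Sigma>0$, the equation $\rho_L\varphi=\max_u\mathcal L^u\varphi$ is equivalent to
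$$\varphi''=\min_{0\le u\le\overline u(y)}\frac{2\big(\rho_L\varphi-b(y,u)\varphi'\big)}{\Sigma(y,u)}.\tag{6}$$
The right-hand side is locally Lipschitz and has linear growth in $(\varphi,\varphi')$. For $d\ge y_1$, let $\varphi_d$ solve (6) on $[\underline y,d]$ with $\rho_L\varphi_d(d)=\overline b(d)$ and $\varphi_d'(d)=1$. Then $\varphi_d''$ is Lipschitz and vanishes at $d$. Extend $\varphi_d$ with slope one beyond $d$.

Put $H=\overline b\varphi_d'-\rho_L\varphi_d$. Where $\varphi_d'>0$, the numerator in (6) is at least $-2H$, with equality at $u=\overline u$. Hence
$$\varphi_d''=-\beta H\quad\text{for a measurable }\beta\text{ with }0<\beta\le2/\underline\Sigma.\tag{7}$$
It follows that $H'=f'\varphi_d'-\beta\overline bH$ a.e., with $H(d)=0$. On the maximal interval to the left of $d$ where $\varphi'_d>0$, we obtain
$$H(y)=-\int_y^df'(s)\,\varphi_d'(s)\exp\Big(\int_y^s\beta\overline b\Big)ds\ge0 .$$
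Thus $\varphi_d''\le0$ and $\varphi_d'\ge1$ there, so the interval is all of $[\underline y,d]$. If $d=y_1$, then $H\equiv0$ and $\varphi_d'\equiv1$. If $d>y_1$, then $H>0$ and $\varphi_d''<0$ on $[\underline y,d)$.

*Step 2: the boundary condition.* The function
$$\Psi(d)=\max\Big\{R-\varphi_d(\underline y),\ \int_{\underline y}^\infty(\varphi_d'-p)^+dy-K\Big\}$$
is continuous. We have $\Psi(y_1)<0$, because $\varphi_{y_1}(\underline y)=\overline b(\underline y)/\rho_L>R$. As $d\to\infty$,
$$\varphi_d(\underline y)\le\varphi_d(d)-(d-\underline y)=f(d)/\rho_L+\underline y-1\to-\infty .$$
So $\Psi(y^*)=0$ for some $y^*>y_1$. Set $\varphi=\varphi_{y^*}$.

For $y<y^*$, the unique maximizer $u^*(y)$ is the projection of $u_0+\theta\varphi'/(\sigma^2|\varphi''|)$ onto $[0,\overline u(y)]$. It equals $\overline u$ near $y^*$, and $\overline u(y^*)$ is the unique maximizer at $y^*$. Thus $u^*$ is Lipschitz on $[\underline y,y^*]$.

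*Step 3: verification.* For $y>y^*$, we have $\rho_L\varphi(y)-\overline b(y)=f(y^*)-f(y)>0$. Together with Steps 1 and 2, this gives:

- $\rho_L\varphi-\mathcal L^u\varphi\ge0$ for all permitted $u$, with equality only if $y\le y^*$ and $u=u^*(y)$.
- $\varphi'\ge1$, with equality only on $[y^*,\infty)$.
- $\varphi(z)-\varphi(y)\le p(z-y)+K$ for $z>y$. The right side is at most the issuance cost, and is strictly smaller if $y>\underline y$.
- $\varphi(\underline y)\ge R\ge0$.

Apply Itô's formula to $e^{-\rho_Lt}\varphi(Y_t)$ for any admissible strategy. Localize, discard the nonnegative continuation term, and pass to the limit using integrability of the cash flows and monotone convergence. It follows that $\varphi(y)$ is at least the payoff plus the expected discounted slack accumulated in the four inequalities. In particular, $v\le\varphi$.

Now invest $u^*(Y)$ and reflect at $y^*$. This reflected equation has Lipschitz coefficients and a unique strong solution. If $\varphi(\underline y)=R$, liquidate at $\underline y$. Otherwise $\int(\varphi'-p)^+=K$, and at each visit to $\underline y$ we issue up to the point where $\varphi'=p$. The state is bounded and the issuance cycles are i.i.d. with positive lengths, so this strategy is admissible. It has no slack, hence $v=\varphi$.

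Any optimal strategy must also have no slack. Before $\tau$ it therefore issues nothing, spends no time above $y^*$, pays no dividends below $y^*$, and invests $u^*(Y)$ at almost every time. So it solves the same reflected equation, which proves (iii). ∎

If instead $\overline b(\underline y)\le\rho_LR$ and $f$ is strictly decreasing, the same verification applies to $\varphi(y)=R+y-\underline y$, the payoff of immediate liquidation. Now $\rho_L\varphi-\mathcal L^u\varphi>0$ for all $y>\underline y$, so every optimal strategy has $\tau=0$.

### Proof of Proposition 3.2

(i) Concavity and Proposition 3.1(ii) give $(z-\underline y)(v'(z)-p)\le K$.

(ii) Fix $y<y^*$, and write $g=v'(y)$ and $n=-v''(y)>0$. Maximizing over all real $u$ in the HJB equation gives
$$\rho_Lv(y)\le b(y,u_0(y))\,g+\frac{\theta^2g^2}{2\sigma^2n}-\frac12\underline\Sigma\,n .$$
Letting $y\to\infty$ in Assumption 3.1(b) shows that $c\sigma_L/\sigma\le\Lambda$. Consequently $b(y,u_0(y))\le b_0+\rho_L(y-\underline y)$. Concavity gives $v(y)\ge v(\underline y)+g(y-\underline y)$. Combining these inequalities,
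$$\rho_Lv(\underline y)+\frac12\underline\Sigma\,n\le b_0g+\frac{\theta^2g^2}{2\sigma^2n}.$$
By (4), it follows that $-v''<n_q$ wherever $v'\le q$. If $v'(\underline y)\ge q$, then
$$\int(v'-p)^+dy>\int_p^q\frac{s-p}{n_q}\,ds=K,$$
which contradicts Proposition 3.1(ii).

(iii) Take $q=p+C\sqrt\kappa\le p+C$. Then $n_q=C^2/(2(p-1)(\underline y-1))$. Since $v(\underline y)\ge0$, condition (4) holds for all large $C$, independently of $\kappa$ and the cap. ∎

### Proof of Theorem 3.1

If $z\ge y^*$ or the initial state is at most $z$, then $\tau_z=0$. Otherwise, by Proposition 3.1(iii), $Y$ is until $\tau_z$ the diffusion with $\mathbb P$-generator $\mathcal G=\mathcal G^{u^*}$, reflected at $y^*$. By the strong Markov property, $\tau_z$ is stochastically largest when $Y_0=y^*$. We assume this from now on.

*Step 1: the drift of the marginal value.* Let $g=v'$ and define
$$\lambda(y)=\partial_u\mathcal L^uv(y)\big|_{u=u^*(y)}=\theta g+\sigma^2(u^*-u_0)g' .$$
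Differentiate the identity $\frac12\Sigma(y,u^*)g'+b(y,u^*)g=\rho_Lv$, all of whose factors are Lipschitz. This produces the term $\frac12\Sigma_yg'$, which by (2) is exactly the drift correction from $\mathbb P^*$ to $\mathbb P$. We get $\mathcal Gg=(\rho-r)g-\lambda\,(u^*)'$ a.e.

On the relatively open set $\{\lambda>0\}$ we have $u^*=\overline u$, and on $\{\lambda<0\}$ we have $u^*=0$. Hence
$$\mathcal Gg=(\rho-r)g-\lambda^+\overline u'\qquad\text{a.e. on }[\underline y,y^*].\tag{8}$$
Where $\lambda>0$, the inequalities $\overline u\ge u_0$ and $g'\le0$ give $\lambda\le\theta g$. Therefore $\mathcal Gg\ge(\rho-r-\theta\Lambda)g\ge\varepsilon$.

*Step 2: the mean.* Itô's formula applies to $g$, since $g'$ is Lipschitz and the diffusion is nondegenerate. The reflection term vanishes because $g'(y^*)=0$. Thus
$$\varepsilon\,\mathbb E[t\wedge\tau_z]\le\mathbb E[g(Y_{t\wedge\tau_z})]-1\le q-1 .$$
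Letting $t\to\infty$ gives $\mathbb E[\tau_z]\le m$.

*Step 3: the tail.* The passage time of a regular diffusion from a reflecting endpoint is a sum of independent exponential variables [8]. We recall the reason. We have $\mathbb E[e^{-s\tau_z}]=1/\psi_s(z)$, where $\mathcal G\psi_s=s\psi_s$, $\psi_s(y^*)=1$ and $\psi_s'(y^*)=0$. The map $s\mapsto\psi_s(z)$ is entire of order at most $1/2$. Its zeros are Dirichlet–Neumann eigenvalues of $\mathcal G$, so they are real and negative. Hadamard's theorem gives $\psi_s(z)=\prod_k(1+w_ks)$ with $w_k>0$.

Thus $\tau_z$ has the law of $\sum_kw_kE_k$, with i.i.d. standard exponentials $E_k$ and $\sum_kw_k=\mathbb E[\tau_z]\le m$.

We now use the theorem of Roosta-Khorasani, Székely and Ascher [14, Theorem 2], with shape and rate equal to one. It states that, for nonnegative weights $c_1,\dots,c_n$ summing to one,
$$\mathbb P\Big(\sum_{k\le n}c_kE_k\ge x\Big)\le e^{-x}\qquad\text{for }x>3/2 .$$
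After normalizing the weights, this yields $\mathbb P(\sum_{k\le n}w_kE_k>T)\le e^{-T/m}$ for $T>3m/2$. Letting $n\to\infty$ proves (5). The two explicit values of $m$ follow from Proposition 3.2(i) and (iii). ∎

### Proof of Theorem 3.2

We begin with a lower bound on the value, which is used again for Proposition 4.1.

**Lemma 5.1.** *Let $\Delta,\omega>0$ satisfy $\omega\Delta\ge p-1+\sqrt{2\omega K}$. Suppose that on $[\underline y,\underline y+\Delta]$ the function $f$ is nonincreasing, $\overline b\ge0$, and $\Sigma(y,\overline u(y))\le\overline\Sigma$. Then*
$$\rho_Lv(\underline y)\ge\rho_L(\underline y-1)+f(\underline y+\Delta)-\tfrac\omega2\big(\overline\Sigma+\rho_L\Delta^2\big).$$
*The same bound holds for the value under any cap that is at least $\overline u$ on this interval.*

*Proof.* Let $d=\underline y+\Delta$ and
$$\psi(y)=y-1+\frac{f(d)-\omega\overline\Sigma/2}{\rho_L}-\frac\omega2(d-y)^2 .$$
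On $[\underline y,d]$ we have $\mathcal L^{\overline u}\psi-\rho_L\psi\ge f(y)-f(d)\ge0$, and $\psi'(d)=1$. For $z=d-(p-1)/\omega$,
$$\psi(z)-\psi(\underline y)-p(z-\underline y)=\frac{(\omega\Delta-p+1)^2}{2\omega}\ge K .$$
Invest $\overline u(Y)$, reflect at $d$, and issue from $\underline y$ to $z$. By Itô's formula, this strategy earns at least $\psi(\underline y)$. ∎

*Proof of Theorem 3.2.* Fix a horizon $T$. Below, $\nu$ is small and $C$ denotes constants independent of $\nu$. The scaling leaves $u_0$, $b$ and $f$ unchanged.

*Step 1: the buffer vanishes.* Lemma 5.1 with $\Delta=\nu$ and $\omega=p/\nu$ gives
$$f(\underline y)-C\nu\le\rho_L\big(v(\underline y)-\underline y+1\big)\le\rho_L\big(v(y^*)-y^*+1\big)=f(y^*)\le f(\underline y)-\varepsilon(y^*-\underline y).$$
Hence $y^*-\underline y\le C\nu$, and a bank starting at $y_0$ moves at once to $y^*$.

Also $v(\underline y)>\underline y-1$, so $v'(\underline y)>p$ by Proposition 3.1(ii). For each fixed $q>p$ we have $\nu^2n_q\to\infty$, so (4) eventually holds. Thus $v'(\underline y)\to p$.

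*Step 2: the marginal value is usually close to one.* On $[\underline y,y^*]$, put $\delta(y)=y^*-y$ and $h=g-1+\delta$, where $g=v'$. The function $H=\overline bg-\rho_Lv$ vanishes at $y^*$ and satisfies $H\le Ch$. By (7),
$$\nu^2|g'|\le Ch .\tag{9}$$
Since $h(y^*)=0$, Gronwall's inequality gives $h\le\delta\exp(C\delta/\nu^2)$. Also $h\le C$ by Step 1.

The $\mathbb P$-drift of $Y$ is at least $b(\underline y,0)/2$, so $\mathcal G(\delta^2)\le C\nu^2-b(\underline y,0)\delta$. Itô's formula yields $\mathbb E\int_0^{T\wedge\tau}\delta(Y_t)\,dt\le C\nu^2$. Splitting according to whether $\delta\le N\nu^2$, we find
$$\mathbb E\int_0^{T\wedge\tau}h(Y_t)\,dt\le TN\nu^2e^{CN}+C/N .$$
Let $\nu\downarrow0$ and then $N\to\infty$. The left side tends to zero.

*Step 3: the limiting law.* By (9), $|\lambda^+-\theta g|\le|\lambda-\theta g|\le Ch$. Since $\overline u'=\Lambda$ on $[\underline y,y^*]$, equation (8) gives $|\mathcal Gg-\varepsilon|\le Ch$. Write $S(t)=\mathbb P(\tau>t)$. Itô's formula for $g(Y_{t\wedge\tau})$ gives, uniformly for $t\le T$,
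$$\big(g(\underline y)-1\big)\big(1-S(t)\big)+\mathbb E\big[g(Y_t)-1;\ \tau>t\big]=\varepsilon\int_0^tS(s)\,ds+o(1).$$
The second term tends to zero in $L^1(0,T)$ by Step 2. Therefore $1-S(t)-m_0^{-1}\int_0^tS\to0$ in $L^1(0,T)$. Gronwall's inequality gives $S(t)\to e^{-t/m_0}$ in $L^1(0,T)$. As $S$ is monotone and $T$ is arbitrary, the convergence holds at every $t>0$. ∎

### Proof of Proposition 4.1

At baseline, $p=50/49$, $K=1/245000$, $\rho_L=0.09$ and $b_0=0.00983$.

(i) For $a_1=0.2$, the function $f$ equals $0.01$ up to the first kink $y_1$ of the cap and then decreases strictly to $-\infty$. The restrictions on $a_2,a_3$ give $y_1\ge1.25$, with or without $\pi\le1$. By Proposition 3.1, before $\tau$ the bank issues nothing and pays dividends only at $y^*>1.25$.

Let $\xi=1/(Y-1)$ and $\ell=u/(Y-1)\in[0,5]$. Under $\mathbb P$ and away from $y^*$, the process $\xi$ has variance rate $s^2\xi^2$ and drift $k\xi-0.01\xi^2$, where
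$$s^2=0.0064\ell^2-0.00096\ell+0.0009\le0.16,\qquad k=0.0064\ell^2-0.02048\ell+0.01\le0.07 .$$
The process $V=((\xi-4)^+)^2$ is unaffected by the reflection. For $\xi>4$ its drift is at most
$$-0.02\xi^3+0.38\xi^2-0.56\xi=14-0.02\big[(\xi-12)^2(\xi+5)+4\xi-20\big]\le14 .$$
Since $V_0=1$ and $V_\tau=46^2$, we obtain $\mathbb P(\tau\le5)\le71/2116<0.04$.

(ii) All the caps in question satisfy Assumption 3.1 with $\Lambda=1/0.3$, so $\varepsilon=1/30$. They are at least $(y-1)/0.3$ on $[1.02,1.023]$. Apply Lemma 5.1 to this linear cap, for which $f(y)=0.01-(y-1)/30$.

Take $\Delta=0.003$ and $\omega=10$. Then $p-1+\sqrt{2\omega K}<0.0295<\omega\Delta$, and we may take $\overline\Sigma=3.65\times10^{-5}$. Thus
$$\rho_Lv(\underline y)\ge0.0018+0.009233-0.000187>0.01084 .$$
For $q=1.043$ we have $n_q>62$, and the right side of (4) is less than $0.010253+0.000549<0.01084$. Theorem 3.1 applies with $m=30\times0.043=1.29$. Finally, $5>3m/2$ and $e^{-5/1.29}<0.021$.

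(iii) Proposition 3.1(ii) gives $v(\underline y)\ge v(1.2)-0.18p-K>0.196$, so $\rho_Lv(\underline y)>0.0176$. For $q=1.027$ we have $n_q>5$, and the right side of (4) is less than $0.0167$. Theorem 3.1 applies with $m=0.027/\varepsilon$. Since $\varepsilon=0.1-0.02\Lambda\ge0.01$, we have $3m/2\le4.05<5$. ∎

### Proof of Proposition 4.2

We may assume that the initial state exceeds $z$. Consider the auxiliary problem on $[\widehat y,\infty)$ with distress threshold $\widehat y$ and liquidation payoff $R=v(\widehat y)$, which is finite by [3, Proposition 3.1]. Let $\varphi$ be its value.

At its liquidation time, an auxiliary strategy can be continued by a nearly optimal strategy of the original problem. Hence $v\ge\varphi$ on $[\widehat y,\infty)$.

Conversely, take an optimal strategy of the original problem. Stop it on first reaching $\widehat y$, splitting any lump-sum dividend that crosses this level, and collect $R$. By the dynamic programming principle [3, equation (7)], the discarded continuation is worth at most $R$. The stopped strategy thus earns at least $v\ge\varphi$, and so it is optimal in the auxiliary problem.

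The auxiliary cap has slope $1/a_3$ and permits hedging. If $\overline b(\widehat y)\le\rho_LR$, then $\tau_z=0$ by the observation after the proof of Proposition 3.1. Otherwise that proof applies with $K=\kappa(p-1)(\widehat y-1)$. The proofs of Proposition 3.2(i) and of (5) make no further use of the liquidation payoff, and they give the claim. ∎

### Proof of Proposition 4.3

Fix an optimal strategy, with $A=0$ after liquidation. Let $\ell_t=\Lambda\mathbf 1_{\{A_t>0\}}$, and let $M$ be the stochastic exponential of $\int\sigma\ell\,dB$. The function $S(t)=\mathbb E[M_t;\tau>t]$ is nonincreasing and at most one.

*Step 1: a deviation.* Fix $s<N$ and $h>0$. Let $D>0$ solve
$$dD_t=rD_t\,dt+(A_t\wedge\Lambda D_t)(\theta\,dt+\sigma\,dB_t),\qquad D_s=he^{\rho s}M_s .$$
On the event $G_h=\{\tau>s,\ \Gamma_s>D_s\}$, modify the strategy as follows. Pay the extra dividend $D_s$ at time $s$. Hold $(A-\Lambda D)^+$ until
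$$\vartheta=N\wedge\inf\{t>s:\Gamma_t\le D_t\}\le\tau .$$
Then inject $D_\vartheta$ and resume the original strategy.

In between, equity is $F-D$ and the cushion is positive. The slope condition gives $(A-\Lambda D)^+\le\overline A(F-D)$, so the deviation is admissible. Optimality implies
$$\mathbb E[e^{-\rho s}D_s;G_h]\le p\,\mathbb E[e^{-\rho\vartheta}D_\vartheta;G_h].\tag{10}$$

*Step 2: the limit $h\downarrow0$.* The leverage $\ell^h=(A/D)\wedge\Lambda$ lies in $[0,\Lambda]$, so $\sup_{[s,N]}D/h$ is bounded in $L^2$. Hence $\sup_{[s,N]}D\to0$ in probability and $\ell^h\to\ell$ in measure. Uniformly on $[s,N]$ in probability,
$$e^{-\rho t}D_t/h\longrightarrow M_t\exp\Big(-\int_s^t(\rho-r-\theta\ell)\Big)\le M_te^{-\varepsilon(t-s)} .$$
The cushion is bounded away from zero on compact subsets of $[s,\tau)$. So $G_h\uparrow\{\tau>s\}$, and on this event $\vartheta\to\tau\wedge N$ in probability. Dividing (10) by $h$ and using uniform integrability gives
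$$S(s)\le p\,\mathbb E\big[M_{\tau\wedge N}e^{-\varepsilon(\tau\wedge N-s)};\tau>s\big]=p\Big(S(s)-\varepsilon\int_s^Ne^{-\varepsilon(t-s)}S(t)\,dt\Big).$$

*Step 3: exponential decay.* Let $U(s)=\int_s^\infty e^{-\varepsilon(t-s)}S(t)\,dt$. Letting $N\to\infty$ gives $U\le m_0S/p$. Therefore $U'=\varepsilon U-S\le-U/m_0$ a.e., and $U(s)\le(m_0/p)e^{-s/m_0}$.

If $s=T-(\log p)/\varepsilon$ is nonnegative, monotonicity of $S$ gives $U(s)\ge(m_0/p)S(T)$. Since $\log p\le p-1$, we obtain $S(T)\le e^{1-T/m_0}$. This bound is trivial when $s<0$.

Finally, Hölder's inequality gives, for every $k>1$,
$$\mathbb P(\tau>T)\le S(T)^{1-1/k}\,\mathbb E[M_T^{1-k}]^{1/k}\le\exp\Big\{1-\Big(1-\frac1k\Big)\frac T{m_0}+(k-1)\frac{\Lambda^2\sigma^2T}2\Big\}.$$
Taking the infimum over $k>1$ completes the proof. ∎
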